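\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\kk}{\mathsf k}
\newcommand{\ta}{\mathsf a}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\DBL}{\mathsf D_{\rm BL}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
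\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Where the blessing of dimensionality ends:\\ a sharp threshold for blind diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blind denoising diffusion model generates samples with a denoiser that is never told the noise level. Kadkhodaie, Pooladian, Chewi and Simoncelli proved that this works for data of intrinsic dimension $\kk\ll d^{1/3}$ in $\R^d$, because one noisy point reveals its own noise level. The noise level is revealed whenever $\kk=o(d)$, so one might expect the guarantee to extend that far. We show that it extends to $\kk\approx d^{2/3}$ and no further. Above this threshold we construct a distribution and a monotone schedule of logarithmic length on which the sampler collapses: with probability $1-o(1)$ it converges to a single point whose true probability is $o(1)$. This happens in continuous time and with the Bayes-optimal blind denoiser. Below the threshold we prove that the sampler is accurate for every bounded distribution and every regular schedule of polylogarithmic length. The two conditions match up to logarithmic factors.
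\end{abstract}

\section{Introduction}
A standard diffusion model passes the current noise level to its denoiser. A \emph{blind denoising diffusion model} (BDDM) uses one denoiser at all noise levels \citep{KS21}. With perfect training and no discretization, it follows
\begin{equation}\label{eq:sde}
\dd Y_t=(f^\star(Y_t)-Y_t)\dd t+\sqrt{2a_t}\dd B_t,\qquad Y_0\sim\cN(0,\sigma_0^2I),
\end{equation}
where $f^\star$ is the Bayes-optimal blind denoiser and the user chooses the diffusion schedule $(a_t)$.

\citet{KPCS26} proved that $Y_t$ tracks the data distribution at an implicit noise level $\sigma_t$. For data of intrinsic dimension $\kk$ in $\R^d$, and for general schedules, their Theorem~3.6 bounds the contribution of blindness to the Kullback--Leibler (KL) error by
\begin{equation}\label{eq:old}
\Bigl(\frac{\kk^3}{d}+\frac{\kk^5}{d^2}\Bigr)\int_0^T\frac{\sigma_t^2}{a_t}\dd t .
\end{equation}
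The key step is that a single noisy point determines its noise level up to relative error $d^{-1/2}+\kk/d$. That error vanishes for all $\kk=o(d)$, while \eqref{eq:old} vanishes only for $\kk\ll d^{1/3}$. In between, it has not been clear whether knowing the noise level so accurately is enough for \eqref{eq:sde} to sample correctly.

\subsection*{Contributions}
We locate the threshold at $\kk\approx d^{2/3}$, strictly between these two scales.

Our first result is a counterexample (Theorem~\ref{thm:lower}). The data put mass $q$ at the origin and spread the rest over about $e^{\kk}$ points of a sphere. The schedule pauses once, for time $\log d$, as in annealed Langevin dynamics. The sampler then ends next to the origin with probability
\[
1-O\Bigl(\frac{d\sqrt{\log d}}{q\,\kk^{3/2}}\Bigr).
\]
For instance, when $\kk=d^{0.8}$ and $q=d^{-0.1}$, almost every run returns a point of probability $d^{-0.1}$. With the same schedule, a noise-conditioned denoiser samples correctly. To our knowledge, this is the first proof that \eqref{eq:sde} can fail on data with $\kk=o(d)$.

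Our second result shows that no example can do better (Theorem~\ref{thm:upper}). For all data and all regular schedules, blindness costs $\tO\bigl(T\sqrt{\kk/d^{2/3}}\bigr)$ in the bounded Lipschitz metric, which is the metric of the end-to-end guarantee of \citet{KPCS26}. Thus their requirement $d\gg\kk^3$ can be weakened to $d\gg\kk^{3/2}$, and the exponent $3/2$ is optimal.

\subsubsection*{Notation}
The data distribution is $p_X$, and $p_\sigma=p_X*\cN(0,\sigma^2I)$. We write $\widehat p_T$ for the law of $Y_T$, $|\cdot|$ for the Euclidean norm, and $\varrho(v)=|v|^2/d$. The distance $\DBL(p,p')\le2$ is the supremum of $\int F\dd(p-p')$ over $1$-Lipschitz $F$ with $|F|\le1$. Positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the parameters $\alpha,\beta$ introduced below.

\section{Preliminaries on blind samplers}
\subsection{Training}
The training data are $Y=X+\sigma Z$ with independent $X\sim p_X$, $Z\sim\cN(0,I)$ and $\sigma\sim\Pi_0$. The squared denoising loss is minimized by $f^\star(y)=\E[X\mid Y=y]$. Following \citet{KPCS26}, we use a power-law prior
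\[
\Pi_0(\sigma)\propto\sigma^{\alpha-3}\quad\text{on }[\sigma_T/2,\,2\sigma_0],
\]
with any fixed $\alpha\in\R$. We have widened their interval $[\sigma_T,\sigma_0]$ by a factor of two at each end to avoid edge effects. We keep their notion of dimension.

\begin{definition}[Intrinsic dimension]
The intrinsic dimension of $p_X$ is one plus the logarithm of the covering number of its support at radius $r_0=\sigma_T^2/(\sigma_0\sqrt d)$.
\end{definition}

\subsection{Sampling}
The implicit noise level solves $\frac12\partial_t\sigma_t^2=a_t-\sigma_t^2$. If $f^\star$ in \eqref{eq:sde} is replaced by the Bayes denoiser for the known level $\sigma_t$, the dynamics carry $p_{\sigma_0}$ exactly to $p_{\sigma_t}$, whatever the schedule \citep[Proposition~3.2]{KPCS26}. We write
\[
a_t=\ta_t\sigma_t^2,\qquad \gamma_t=1-\ta_t,\qquad\text{so that}\qquad \dot\sigma_t=-\gamma_t\sigma_t .
\]

\begin{definition}[Regular schedule]
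A schedule is \emph{$\beta$-regular} if $\gamma$ is Lipschitz, $0<\gamma_t\le1-1/\beta$, and $|\dot\gamma_t|\le\beta\gamma_t$ for almost every $t$.
\end{definition}

For these schedules the integral in \eqref{eq:old} is of order $T$. They include the family $a_t=\ta\sigma_t^2$ with fixed $\ta\in(0,1)$. They also allow intervals on which $a_t$ is constant, which correspond to Langevin or corrector steps \citep{SE19,Song21}.

\subsection{Related work}
\citet{Sun25} and \citet{SDM26} study why noise conditioning can be dropped, and \citet{QHN26} emphasize that the optimal blind field need not be a gradient. Other time-independent dynamics are exact by design, such as Poisson flows \citep{Xu22}. The power-law kernel in Lemma~\ref{lem:kernel} is familiar from that work.

Apart from \citet{KPCS26}, the closest work is that of \citet{Shen26}. It shows that $d^{-1/2}+\kk/d$ is the minimax error for estimating the noise level, using point clouds that imitate Gaussian noise, and notes that this gives no lower bound for sampling. Our example uses the same kind of imitation.

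The example also uses the condensation transition of a random code. \citet{BBBM24} analyze this transition in diffusion models through the random energy model, and \citet{XP26} exploit its narrow window to prove query lower bounds. Lemma~\ref{lem:code} adapts the classical spherical-cap and soft-covering estimates \citep{Sha59,HV93} to the blind posterior. The upper bound uses backward Kolmogorov equations, as in weak error analysis \citep{TT90}, together with the standard PDE technique of commuting an equation with an approximate symmetry.

\section{Theoretical contributions}
We state the results here and outline the arguments. Complete proofs are in the appendices.

\subsection{The optimal blind denoiser as a power-law average}\label{sec:kernel}
Both results start from an explicit form of the blind posterior. Put $j=\alpha-2$ and $n=d-j$, and take $d$ large. Say that $v$ lies in the \emph{bulk} if $\sigma_T^2/3\le\varrho(v)\le3\sigma_0^2$.

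\begin{lemma}\label{lem:kernel}
The training noise $\sigma Z$ has density proportional to
\[
K(v)=\varrho(v)^{-n/2}\,\vartheta(v),\qquad \vartheta(v)=\PP\bigl(\sigma_T^2/4\le|v|^2/\chi_n^2\le4\sigma_0^2\bigr).
\]
We have $\nabla K(v)=-vK(v)/\varsigma(v)$ with $\sigma_T^2/4\le\varsigma\le4\sigma_0^2$. In the bulk, $\log\vartheta$ and its first two derivatives in $\log\varrho$ are $O(e^{-cd})$. Up to these terms,
\[
\varsigma=|v|^2/n,\qquad \Delta K=(2-j)K/\varsigma,\qquad \dv(vK)=jK .
\]
\end{lemma}

Let $H=K*p_X$, and let $\av{\cdot}$ denote the average over $x$ under the posterior $K(y-x)\,p_X(\mathrm dx)/H(y)$. Then $f^\star(y)=\av x$. The generator $\cL=a_t\Delta+(f^\star-y)\cdot\nabla$ satisfies $\cL^*H=(a_t\Delta K+\dv(vK))*p_X$. Hence, when the posterior puts $y-x$ in the bulk,
\begin{equation}\label{eq:LH}
\cL^*H/H=j+(2-j)\,a_t\av{1/\varsigma(y-x)}
\end{equation}
up to an exponentially small error. This limits how fast the sampler can concentrate mass relative to $H$, however complicated the data are.

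\subsection{Mode collapse above the threshold}\label{sec:lower}
Take $\sigma_0=d$ and $\sigma_T=1/d$. The \emph{plateau schedule} has three stages.
\begin{enumerate}
\item Use $a_t=\sigma_t^2/2$ until the time $t_1$ at which $\sigma_t^2=2$.
\item Hold $a_t=1$ until $t_2=t_1+\log d$. Here $\sigma_t^2=1+e^{-2(t-t_1)}$ and $\dot\gamma=-2\gamma(1-\gamma)$.
\item Let $\dot\gamma=\gamma$ until $\gamma=1/2$, and keep $\gamma=1/2$ until $\sigma_t=1/d$.
\end{enumerate}
This schedule is $2$-regular, $a_t$ is continuous and nonincreasing, and $T=O(\log d)$.

\begin{theorem}\label{thm:lower}
Let $d$ be large, $d^{2/3}\le\kk\le d/\log^2d$, $N=\lceil e^{\kk}\rceil$ and $0<q\le1/2$. There are points $x_1,\dots,x_N$ of a common norm $(1+o(1))\sqrt{2\kk}$ such that, for
\[
p_X=q\,\delta_0+\frac{1-q}{N}\sum_{i=1}^N\delta_{x_i},
\]
the sampler \eqref{eq:sde} with the plateau schedule satisfies
\[
\PP\bigl(|Y_T|>2/\sqrt d\bigr)\le C\,\frac{d\sqrt{\log d}}{q\,\kk^{3/2}} .
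\]
The intrinsic dimension of $p_X$ is at most $\kk+2$.
\end{theorem}

The mechanism is as follows. Choose the $x_i$ at random, call them codewords, and put $\eps=|x_i|^2/d\approx2\kk/d$. Individual codewords become visible to the denoiser as $\varrho(Y_t)$ crosses a window of width about $\kk^{-1/2}$ around $1+\eps$. A trajectory that passes through without being captured by a codeword ends at the origin. On the plateau, the drift of $\varrho(Y_t)$ is approximately
\[
2\,\bigl(1+\eps-\varrho-\eps u\bigr),\qquad u=\text{posterior probability of the origin}.
\]
Above the window, a codeword plus noise looks like the origin plus slightly more noise. The blind denoiser therefore has $u\approx q$ on every trajectory. The resulting drift $-2q\eps$ pushes trajectories across the window in time $\kk^{-1/2}/(q\eps)\asymp d/(q\kk^{3/2})$, which is too short for capture.

The proof does not need to follow the dynamics inside the window. We show that every run that avoids collapse must remain in the window, and then use \eqref{eq:LH} to show that the window can hold little mass.

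\subsection{Error bound below the threshold}\label{sec:upper}
We assume the following.
\begin{description}
\item[(A1)] $p_X$ is supported in the ball of radius $R$ about the origin and has intrinsic dimension at most $\kk$.
\item[(A2)] The schedule is $\beta$-regular, and $T\ge1$.
\end{description}

\begin{theorem}\label{thm:upper}
Under \textbf{(A1)} and \textbf{(A2)}, with $M=dT\sigma_0/\sigma_T$,
\[
\DBL(p_X,\widehat p_T)\lesssim\frac R{\sigma_0}+\sigma_T\sqrt d+T\,(\log M)^C\sqrt{\frac{\kk}{d^{2/3}}}\,.
\]
\end{theorem}

The first two terms are the usual costs of initialization and early stopping. For $a_t=\sigma_t^2/2$, the theorem gives accuracy $\eta$ once $d\gtrsim\kk^{3/2}/\eta^3$, up to logarithms. Corollary~3.10 of \citet{KPCS26} asks for $d\gtrsim\kk^3/\eta^2$.

The bound \eqref{eq:old} comes from Girsanov's theorem, which charges for the whole drift error. We estimate only the effect of that error on the output. Misjudging the noise level by a factor $1+O(\kk/d)$ acts mainly as a dilation about a nearby point of the data. We construct a smooth vector field $D$ generating such dilations and show that it nearly commutes with the dynamics. It follows that $U_t(y)=\E[F(Y_T)\mid Y_t=y]$ has derivative only $\tO(\sqrt\kk)$ along $D$, in mean square (Proposition~\ref{prop:energy}). Dilations of size $\kk/d$ are therefore harmless when $\kk/d\ll\kk^{-1/2}$. These are the same two scales that compete in the counterexample.

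\subsection{The end-to-end threshold}
\begin{corollary}
Fix $\alpha\in\R$, $\beta\ge2$ and $\nu\in(0,1)$, and let $\sigma_0=d$, $\sigma_T=1/d$. Let $\mathsf{Err}(d)$ be the supremum of $\DBL(p_X,\widehat p_T)$ under \textbf{(A1)} and \textbf{(A2)} with $R=\sqrt d$, $\kk=d^\nu$ and $T\le\log^2d$. As $d\to\infty$,
\[
\mathsf{Err}(d)\to0\quad\text{if }\nu<2/3,\qquad\qquad \mathsf{Err}(d)\to2\quad\text{if }\nu>2/3 .
\]
\end{corollary}

The first limit follows from Theorem~\ref{thm:upper}. For the second, apply Theorem~\ref{thm:lower} with $\kk=d^\nu-2$ and $q=1/\log d$, and test against $F(y)=\max(1-|y|,-1)$.

\section{Conclusion}
Accurate estimation of the noise level does not guarantee that a blind sampler is correct. A guarantee covering all regular schedules of polylogarithmic length holds up to $\kk\approx d^{2/3}$, and beyond that point the error can be as large as the metric allows.

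The threshold concerns this class of prescribed schedules. We do not claim that each individual schedule, such as $a_t=\sigma_t^2/2$, fails above it. Our upper bound treats the optimal denoiser in continuous time and controls $\DBL$ rather than KL. We have not optimized its dependence on $T$ or on the accuracy.

\appendix
\section{Proofs for Section~\ref{sec:kernel}}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The density of $\sigma Z$ is proportional to $\int_{\sigma_T/2}^{2\sigma_0}\sigma^{-n-1}e^{-|v|^2/2\sigma^2}\dd\sigma$. Changing variables to $|v|^2/\sigma^2$ gives $K$. Differentiating under the integral shows that $1/\varsigma(v)=\E[\sigma^{-2}\mid\sigma Z=v]$. In the bulk, $\vartheta$ is the probability that $\chi_n^2/d$ lies in an interval containing $[3/4,4/3]$. The tails of $\log(\chi^2_n/d)$, its density and the derivative of its density are $O(e^{-cd})$ beyond that range. Finally, $\Delta|v|^{-n}=n(n+2-d)|v|^{-n-2}$ and $\dv(v|v|^{-n})=(d-n)|v|^{-n}$.
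\end{proof}

From now on we rescale Lebesgue measure so that the image of $\varrho(v)^{-d/2}\dd v$ under $\varrho$ is $\mathrm d\varrho/\varrho$. The image of $K(v)\dd v$ is then
\begin{equation}\label{eq:radial}
\varrho^{j/2-1}\,\vartheta\dd\varrho .
\end{equation}
Symbols introduced in Appendix~\ref{app:lower} or~\ref{app:upper} are local to that appendix.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
Define $\eps$ by $(1+\eps)^{(d-2)/2}=N$, so that $\eps=(2+o(1))\kk/d$. For a large constant $A$, put
\[
r=\sqrt{\eps d},\qquad \varrho_c=1+\eps,\qquad W=A\sqrt{\log d},\qquad w=5W/r .
\]
The claimed bound is of order $w/(q\eps)$, so we may assume $w\le q\eps/4$. Since $w\ge d^{-1/2}$, this gives $q\eps\ge d^{-1/2}$. Additive errors $O(1/d)$ do not affect the claim.

Draw $x_1,\dots,x_N$ independently and uniformly from the sphere of radius $r$. The symbols $\E,\PP$ refer to a fixed code, and $\bE,\bP$ also average over the code. A quantity is \emph{negligible} if it is $O(d^Ce^{-cW^2})$ with $c,C$ independent of $A$. We choose $A$ so that every negligible quantity below is $O(d^{-10})$.

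\subsection{The blind posterior of a random code}
Let $u(y)=qK(y)/H(y)$ be the posterior probability of the origin. Let $\bar H$ and $\bar f$ be the analogues of $H$ and $f^\star$ when the code is replaced by the uniform law on the sphere. Thus $\bar H=\bE H$. Set
\[
e(y)=\bigl(y\cdot f^\star(y)-(1-u(y))\,r^2\bigr)/d .
\]

\begin{lemma}\label{lem:code}
The following hold uniformly over deterministic $y$, with $\varrho=\varrho(y)$.
\begin{enumerate}
\item[(i)] If $1/2\le\varrho\le2\sigma_0^2$, then $\bar H=(1+o(1))K$. If also $\varrho\le3$, then $\bE[H\,(|e|-w)_+]/K$ is negligible.
\item[(ii)] If $\varrho_c+w\le\varrho\le2\sigma_0^2$, then $\bE|H-\bar H|/K$ and $\bE|f^\star-\bar f|$ are negligible.
\item[(iii)] If $\sigma_T^2/2\le\varrho\le\varrho_c-w$, then $\bE|f^\star|$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be uniform on the sphere of radius $r$, let $z$ be the cosine of its angle with $y$, and let $b=r/|y|=\sqrt{\eps/\varrho}$. Put
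\[
g=\frac{K(y-x)}{K(y)},\qquad g^\circ=\Bigl(\frac{|y|}{|y-x|}\Bigr)^{d-2}=\bigl(1-z^2+(z-b)^2\bigr)^{-(d-2)/2}.
\]
With a subscript $i$ for the values at $x_i$,
\begin{equation}\label{eq:sums}
\frac HK=q+\frac{1-q}N\sum_ig_i,\qquad \frac HK\,f^\star=\frac{1-q}N\sum_ig_ix_i .
\end{equation}
The density of $z$ is at most $\sqrt d\,(1-z^2)^{(d-3)/2}$. Therefore
\begin{equation}\label{eq:tilt}
\E\bigl[g^\circ;\ |z-b|>W/\sqrt d\bigr]\le\sqrt d\,(1+W^2/d)^{-(d-2)/2}\int_{-1}^1\frac{\mathrm dz}{\sqrt{1-z^2}},
\end{equation}
which is negligible.

(i) Here $b=o(1)$ and both $y$ and $y-x$ lie in the bulk, so $g=(1+o(1))g^\circ$. The mean value property of harmonic functions gives $\E g^\circ=1$, which proves the first claim. Next, $(y\cdot x-r^2)/d=r|y|(z-b)/d$. When $\varrho\le3$ and $|z-b|\le W/\sqrt d$, this has absolute value at most $2rW/d\le w$. The second claim follows from \eqref{eq:sums} and \eqref{eq:tilt}.

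(ii) Let $b_c=\sqrt{\eps/\varrho_c}$, so that $(1-b_c^2)^{-(d-2)/2}=N$. The choice of $w$ gives $b\le b_c-2W/\sqrt d$. On $\{|z-b|\le W/\sqrt d\}$ we thus have $|z|\le b_c-W/\sqrt d$ and
\[
g\le2(1-z^2)^{-(d-2)/2}\le2Ne^{-crW}.
\]
Restrict each summand in \eqref{eq:sums} to this event. The two averages then have variances $O(r^2e^{-crW})$, which are negligible because $r\ge W$. The discarded parts have negligible mean by \eqref{eq:tilt}. Both claims follow, since $H/K\ge q\ge1/d$.

(iii) Now $b\ge b_c+2W/\sqrt d$. Put $z_*=b_c+W/\sqrt d=o(1)$. A union bound gives
\[
\bP(\max_iz_i\ge z_*)\le N\sqrt d\,(1-z_*^2)^{(d-3)/2}\le2\sqrt d\,e^{-crW}.
\]
Since $y$ is in the bulk, $g\le2(|y|/|y-x|)^n$. If $b\le1/2$, then $g\lesssim g^\circ$, and $\E[g;z<z_*]$ is negligible by \eqref{eq:tilt}. If $b>1/2$ and $z<z_*$, then $|y-x|^2/|y|^2=1+b(b-2z)\ge6/5$, so $g\le e^{-cd}$. Conclude with $|f^\star|\le r\min\{1,(qN)^{-1}\sum_ig_i\}$.
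\end{proof}

\subsection{Density bounds on the plateau}
Write $\varrho_t=\varrho(Y_t)$ and $\Omega=\{y:1/2<\varrho(y)<3\}$. On $[t_1,t_2]$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd\varrho_t=2\bigl(\varrho_c-\varrho_t-\eps u(Y_t)+e(Y_t)\bigr)\dd t+\dd S_t,
\end{equation}
where $S$ is a martingale with $S_{t_1}=0$ and quadratic variation rate $8\varrho_t/d$.

Let $\cG_t$ be the event that $|\varrho_s-\sigma_s^2|\le C\sqrt\eps$ for all $s\in[t_1,t]$. We claim that, for every code,
\begin{equation}\label{eq:good}
\PP\Bigl(\cG_{t_2}\text{ holds and }\sup_{[t_1,t_2]}|S|\le w/10\Bigr)\ge1-O(1/d).
\end{equation}
Indeed, $|f^\star|\le r$, so $Y$ stays within distance $r=\sqrt{\eps d}$ of the Ornstein--Uhlenbeck process $O$ obtained by deleting $f^\star$ from \eqref{eq:sde}. We have $O_t\sim\cN(0,\sigma_t^2I)$. The difference $\varrho(O_t)-\sigma_t^2$ decays at rate $2$ and is driven by a martingale with quadratic variation rate $8\varrho(O_t)/d$. Gaussian concentration at $t_1$ and the exponential martingale inequality keep this difference below $d^{-1/3}\le\sqrt\eps$ on $[t_1,t_2]$ with probability $1-O(1/d)$. On $\cG_{t_2}$, the total quadratic variation of $S$ is $O(\log d/d)$, while $w^2\gtrsim\log^3d/d$. The same inequality now gives \eqref{eq:good}.

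\begin{lemma}\label{lem:density}
Let $V$ be independent and uniform on $[0,1]$. For each code there are events $E_1$ and $E_2$, determined by $Y_{t_1}$ and $Y_{t_1+V}$ respectively, such that $\bP(E_1\cap E_2)\ge1-O(1/d)$ and, for every $G\ge0$,
\begin{align}
\E[G(Y_t);\,E_1\cap\cG_t]&\le d^C\int_\Omega GH, && t_1\le t\le t_2,\label{eq:crude}\\
\E[G(Y_{t_1+V+\tau});\,E_2\cap\cG_{t_2}]&\le Ce^{2\tau}\int_\Omega GH, && 0\le\tau\le\log d-1.\label{eq:sharp}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: symmetrization.} Let $\bar Y$ follow \eqref{eq:sde} with $f^\star$ replaced by $\bar f$, except that we replace it by $0$ on $[t_1-d^{-6},t_1]$. The law of $\bar Y$ is rotation invariant and does not depend on the code. For $t\le t_1+1$ we have $a_t\ge1$ and $\sigma_t^2\ge1+e^{-2}>1.13$. Comparison with $O$ gives $\varrho(\bar Y_t)\in[1.1,2\sigma_0^2]$ outside an event of negligible probability. By Girsanov's theorem and Lemma~\ref{lem:code}(ii), the KL divergence of $\bar Y$ from $Y$ on $[0,t_1+1]$ has mean $O(d^{-5})$ over the code. Their total variation distance therefore has mean $O(d^{-2})$.

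\emph{Step 2: radial densities.} As in \eqref{eq:good}, $\varrho(\bar Y_t)$ stays in $I=[1.1,2.1]$ throughout $[t_1,t_1+1]$ with probability $1-O(1/d)$. The vector $\bar Y_{t_1}$ has an independent isotropic Gaussian summand of variance at least $d^{-6}$. A noncentral chi-square variable with at least two degrees of freedom has density at most $1/2$, so $\varrho(\bar Y_{t_1})$ has density at most $d^C$.

At the random time we need a constant bound. While $\varrho(\bar Y_t)\in I$ on the plateau, its drift is at most $-1/10$. For a continuous $\phi\ge0$ with compact support in $(0,\infty)$, define $\Psi$ by $\Psi(0)=0$ and
\[
\Psi'(\varrho)=\int_\varrho^\infty\frac d{4s}\Bigl(\frac\varrho s\Bigr)^{d/40}\phi(s)\dd s .
\]
Then $\Psi'\ge0$, $\frac{4\varrho}d\Psi''-\frac1{10}\Psi'=-\phi$, and $0\le\Psi\le10\int\phi$. By It\^o's formula, the expected integral of $\phi(\varrho(\bar Y_t))$ over $[t_1,t_1+1]$, stopped on exit from $I$, is at most $10\int\phi$. So on the event of no exit, $\varrho(\bar Y_{t_1+V})$ has density at most $10$.

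By rotation invariance and \eqref{eq:radial}, after discarding mass $O(1/d)$, the laws of $\bar Y_{t_1}$ and $\bar Y_{t_1+V}$ live on $\{\varrho\in I\}$ and have densities at most $d^CK$ and $CK$. By Lemma~\ref{lem:code}(i) and (ii), the mass they give to $\{H<K/2\}$ has negligible mean. Step~1 now shows that the densities $\rho_1$ of $Y_{t_1}$ and $\rho_2$ of $Y_{t_1+V}$ satisfy
\[
\bE\int(\rho_1-d^CH)_++\bE\int(\rho_2-CH)_+=O(1/d).
\]
Take $E_1=\{(\rho_1/H)(Y_{t_1})\le2d^C\}$ and $E_2=\{(\rho_2/H)(Y_{t_1+V})\le2C\}$.

\emph{Step 3: propagation.} On the plateau, $\cL$ does not depend on time. By \eqref{eq:LH},
\[
\Lambda:=\cL^*H/H=2+O(|\varrho-1|+\sqrt\eps)\qquad\text{on }\Omega .
\]
For smooth $G\ge0$ with compact support in $\Omega$, and the plateau dynamics started at $y$, let
\[
G_\tau(y)=\E_y\Bigl[G(Y_\tau)\exp\Bigl(-\int_0^\tau\Lambda(Y_s)\dd s\Bigr);\ Y\text{ stays in }\Omega\text{ up to time }\tau\Bigr].
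\]
By the Feynman--Kac formula, $\partial_\tau G_\tau=(\cL-\Lambda)G_\tau$ with zero boundary values. Since $G_\tau\ge0$, its outward normal derivative is nonpositive. Green's formula gives
\[
\partial_\tau\int_\Omega G_\tau H=\int_{\partial\Omega}H\,\partial_{\mathrm{normal}}G_\tau\le0 .
\]
Hence $\int_\Omega G_\tau H\le\int_\Omega GH$, and this inequality extends to all measurable $G\ge0$. As long as $\cG_t$ holds, the process stays in $\Omega$, and the integral of $\Lambda$ over an interval of length $\tau$ is at most $2\tau+C$. Here we used $\int_{t_1}^{t_2}(\sigma_t^2-1)\dd t\le1/2$ and $\sqrt\eps\log d\lesssim1$. The Markov property at $t_1$ gives \eqref{eq:crude}, and at $t_1+V$ it gives \eqref{eq:sharp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\cF=\{|Y_T|>2/\sqrt d\}$. It suffices to prove $\bP(\cF)\lesssim w/(q\eps)$, because some code then satisfies the same bound.

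\emph{Step 1: below the window, the origin is absorbing.} For $t\in[t_1,t_2]$, let $\mathcal B_t$ be the set of $y$ with $|\varrho(y)-\sigma_t^2|\le C\sqrt\eps$ and $\varrho(y)\le\varrho_c-2w$. Fix $y\in\mathcal B_t$ and start $O$ from $y$ at time $t$. For $s\in[t,T]$,
\[
\E\varrho(O_s)=\sigma_s^2+e^{-2(s-t)}(\varrho(y)-\sigma_t^2)=(1+o(1))\sigma_s^2 .
\]
Since $a\le1$ after $t_1$ and $\varrho_c-2w\ge1$, we also have
\[
\E\varrho(O_s)\le e^{-2(s-t)}\varrho(y)+1-e^{-2(s-t)}\le\varrho_c-2w .
\]
Outside an event of negligible probability, $\varrho(O_s)$ is within $C\sigma_s^2W/\sqrt d=o(w)$ of its mean, and so lies in $[\sigma_T^2/2,\varrho_c-w]$. Likewise $|O_T|\le2/\sqrt d$ outside such an event. By Lemma~\ref{lem:code}(iii), $\bE\int_t^T|f^\star(O_s)|^2a_s^{-1}\dd s$ is negligible. Girsanov's theorem and Pinsker's inequality show that $\bE\,\PP(\cF\mid Y_t=y)$ is negligible.

Now use the Markov property, \eqref{eq:crude}, and the identity $uH=qK$:
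\[
\bE\bigl[u(Y_t)\mathbf 1_{\{\varrho_t\le\varrho_c-2w\}};\,E_1\cap\cG_t\cap\cF\bigr]\le d^C\int_{\mathcal B_t}K(y)\,\bE\,\PP(\cF\mid Y_t=y)\dd y .
\]
The right side is negligible, since $\int_\Omega K\lesssim1$.

\emph{Step 2: on $\cF$, the trajectory is held in the window.} Put $\Delta_t=\varrho_t-\varrho_c$. Let $e'_t$ be $e(Y_t)$ clipped to $[-w,w]$, and let
\[
u'_t=\begin{cases}\max\{u(Y_t),q/2\},&\Delta_t\ge w,\\ 0,&\Delta_t\le-2w,\\ u(Y_t),&\text{otherwise.}\end{cases}
\]
The integral $\int_{t_1}^{t_2}(|e(Y_t)-e'_t|+|u(Y_t)-u'_t|)\dd t$ has negligible mean on $E_1\cap\cG_{t_2}\cap\cF$. For $e$, use \eqref{eq:crude} and Lemma~\ref{lem:code}(i). For $u$ below the window, use Step~1. For $u$ above the window, use \eqref{eq:crude}, Lemma~\ref{lem:code}(ii), and
\[
H\,(q/2-u)_+=\tfrac q2(H-2K)_+\le|H-\bar H| .
\]
Combine this with Markov's inequality, \eqref{eq:ito} and \eqref{eq:good}. On $\cF$, outside an event of $\bP$-probability $O(1/d)$,
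\[
\dd\Delta_t=2(-\Delta_t-\eps u'_t+e'_t)\dd t+\dd S'_t,\qquad\sup_{[t_1,t_2]}|S'|\le w/5 .
\]
The drift is nonnegative when $\Delta_t\le-2w$. Since $\Delta_{t_1}>0$, this gives $\Delta_t\ge-3w$ throughout the plateau. When $\Delta_t\ge w$, the drift is at most $-2(\Delta_t+q\eps/4)$. Integrating from the last visit to $w$, or from $t_1$ if there was none, gives
\[
\Delta_t\le\max\bigl\{w,\ 2e^{-2(t-t_1)}-q\eps/4\bigr\}+w/2 .
\]
Choose $\tau$ with $e^{-2\tau}=q\eps/8$. Then $\tau\le\log d-1$, and $|\Delta_{t_1+V+\tau}|\le3w$.

\emph{Step 3: the window holds little mass.} By Step~2, \eqref{eq:sharp}, Lemma~\ref{lem:code}(i) and \eqref{eq:radial},
\[
\bP(\cF)\le O(1/d)+Ce^{2\tau}\int_{|\varrho(y)-\varrho_c|\le3w}\bar H(y)\dd y\lesssim\frac w{q\eps}\asymp\frac{d\sqrt{\log d}}{q\,\kk^{3/2}} .
\]
This proves the theorem.\qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
Put
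\[
\kappa=d^{-1/3},\qquad\delta=\kappa\sqrt\kk,\qquad\text{so that}\qquad \frac\kk d=\kappa\delta^2,\qquad\frac1{\kappa^2d}=\kappa\le\delta .
\]
The notation $\tO$ hides factors $C(\log M)^C$. We may assume that $R\le\sigma_0$, that $\sigma_T\sqrt d\le1$, and that every $\tO(\delta)$ term is below a small constant. Otherwise the theorem is trivial. In this appendix, \emph{negligible} means $O(M^{-A})$, where $A$ can be made as large as needed by enlarging the constants in $\tO$. In particular, $e^{-cd}$ is negligible. Estimates at a fixed time $t$ are written in units in which $\sigma_t=1$; time derivatives are taken before choosing these units.

Let $F$ be $1$-Lipschitz with $|F|\le1$. At a cost $O(\sigma_T\sqrt d)$ we replace $F$ by its convolution with $\cN(0,\sigma_T^2I)$. Then $|\nabla F|\le1$ and $|\Delta F|\le\sqrt d/\sigma_T$. The function $U_t(y)=\E[F(Y_T)\mid Y_t=y]$ satisfies
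\[
|U|\le1,\qquad \cP U=0,\qquad\text{where }\cP=\partial_t+\cL .
\]

\subsection{A reference measure and a dilation field}
Let $\varphi$ be the standard normal density on $\R$. Define
\[
\ell=-\frac2n\log H,\qquad\xi_t=\frac{\ell-\log\sigma_t^2}\kappa,\qquad h_t=\frac{\varphi(\xi_t)}{\kappa\sigma_t^{j}},\qquad\mu_t=h_tH\dd y .
\]
We will see that $\ell$ estimates the logarithm of the noise variance. Thus $\mu_t$ resembles $p_{\sigma_t}$ with the noise variance spread over a relative range $\kappa$.

Fix a minimal $r_0$-cover of the support, and let $\pi(y)$ be the center nearest to $y$. Define
\[
m_t(y)=\E\,\pi(y+\sigma_tZ'),\quad Z'\sim\cN(0,I),\qquad D_t(y)=y-m_t(y).
\]
We write $DG=D\cdot\nabla G$ for the derivative along $D$. The map $\pi$ is almost everywhere the gradient of $\max_x(x\cdot y-|x|^2/2)$, where $x$ ranges over the centers. So $m_t$ is a gradient, and $\nabla m_t$ is symmetric. For a pair $(x,y)$, put
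\[
v=y-x,\qquad z=x-m_t(y),\qquad\varsigma=\varsigma(v),\qquad\zeta=z\cdot v/\varsigma+\dv m_t(y).
\]
Note that $D=v+z$.

\begin{lemma}\label{lem:pairs}
Fix $t$. Under the training law of $(X,Y)$, the following hold outside an event of negligible probability.
\begin{enumerate}
\item[(a)] $\ell(Y)=\log\varrho(v)+\tO(\kk/d)$.
\item[(b)] If $\varrho(v)\in[1/2,2]$, then
\[
|z|+\|\nabla m\|_{\rm op}+|\zeta|=\tO(\sqrt\kk),\qquad|z\cdot v|+|(\nabla m)D|+|\Delta m|=\tO(\kk).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be a large multiple of $\log M$. We may assume $\varrho(v)=\sigma^2(1+\tO(d^{-1/2}))$.

(a) For every $y$, the set $\{x:K(y-x)<e^{-L}H(y)\}$ has posterior mass at most $e^{-L}$. In the other direction, the covering bound shows that the ball of radius $2r_0$ about $X$ has $p_X$-mass at least $e^{-\kk-L}$, except with probability $e^{-L}$. On that ball $\log K(Y-\cdot)$ varies by $O(r_0\sigma_0\sqrt d/\sigma_T^2)=O(1)$. Hence $|\log(K(v)/H(Y))|\lesssim\kk+L$. By \eqref{eq:radial}, $\vartheta(v)\ge e^{-L}$ outside an event of negligible probability. The formula for $K$ gives (a).

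(b) Condition on $X$ and on $\sigma\in[1/2,2]$. Let $\bar x=\pi(X)$, $\eta=\pi(X+\sigma Z+Z')-X$, and
\[
\Gamma=1+\frac{|Z|+|Z'|}{\sqrt d}+\max_{x'\ne\bar x}\frac{|Z\cdot(x'-\bar x)|+|Z'\cdot(x'-\bar x)|}{|x'-\bar x|},
\]
where $x'$ ranges over the centers and an empty maximum is zero. A union bound gives $\|\Gamma\|_{L^p}\lesssim\sqrt{\kk+p}$. The nearest center $x'=X+\eta$ satisfies
\[
|x'-\bar x|^2\le2(X-\bar x+\sigma Z+Z')\cdot(x'-\bar x).
\]
Since $|X-\bar x|\le d^{-1/2}$, we obtain $|\eta|\lesssim\Gamma$ and $|\eta\cdot Z|+|\eta\cdot Z'|\lesssim\Gamma^2$.

Let $\E'$ average over $Z'$. Gaussian integration by parts and the symmetry of $\nabla m$ give
\begin{gather*}
z=-\E'\eta,\qquad\nabla m=\E'[Z'\eta^\top],\qquad(\nabla m)Z=\E'[Z'(\eta\cdot Z)],\\
\Delta m=\nabla\dv m=\E'[Z'(\eta\cdot Z')-\eta].
\end{gather*}
Use Bessel's inequality $|\E'[Z'G]|^2\le\E'G^2$, followed by Jensen's and Markov's inequalities with $p\asymp L$. Together with $D=\sigma Z+z$, this proves every bound except the one on $\zeta$. For that bound, note that
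\[
z\cdot v/\sigma^2+\dv m=\E'\bigl[\eta\cdot(Z'-Z/\sigma)\bigr].
\]
The Gaussian vector $Z'-Z/\sigma$ is independent of $\sigma Z+Z'$, and hence of $\eta$. The right side therefore has $L^p$ norm $O(\sqrt{p(\kk+p)})$. Replacing $\sigma^2$ by $\varsigma$ changes the left side by $\tO(\kk/\sqrt d)=\tO(\sqrt\kk)$.
\end{proof}

Call a pair \emph{good} if it satisfies (a) and (b). Let $Q_t=p_X(\mathrm dx)K(y-x)h_t(y)\dd y$. Its $y$-marginal is $\mu_t$, its conditional law given $y$ is the blind posterior, and it is at most $M^C$ times the training law. Let $Q'_t$ be the law of
\begin{equation}\label{eq:spheres}
\bigl(X,\ X+\sigma_t\sqrt d\,e^{\kappa\xi'/2}\omega\bigr),
\end{equation}
where $X\sim p_X$, $\xi'\sim\cN(0,1)$ and the uniform unit vector $\omega$ are independent. Then
\begin{equation}\label{eq:ratio}
\frac{\mathrm dQ_t}{\mathrm dQ'_t}=e^{j\kappa\xi'/2}\,\vartheta(v)\,\frac{\varphi(\xi)}{\varphi(\xi')}=1+\tO(\delta)
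\end{equation}
outside a set that is negligible for both measures. Indeed, on $\{|\kappa\xi'|\le1/2\}$ the measure $Q'_t$ is also at most $M^C$ times the training law, and $\xi-\xi'=\tO(\delta^2)$ for good pairs. In particular, $\mu_t(\R^d)=1+\tO(\delta)$.

Call $y$ \emph{typical} if $|\xi_t(y)|\le C\sqrt{\log M}$, $|y|\le C\sigma_0\sqrt d$, and the posterior mass of those $x$ for which $(x,y)$ is not good is negligible. By Markov's inequality, the atypical points have negligible $\mu_t$-mass. The next lemma lets us discard them.

\begin{lemma}\label{lem:poly}
The spatial derivatives of $f^\star$, $m_t$ and $U_t$ up to order four are bounded by $M^C$.
\end{lemma}

\begin{proof}
For $m_t$ this follows from Gaussian smoothing and $|\pi|\le2\sigma_0$. Write $\log K(v)=\Phi(|v|^2/2)$. Up to sign, $\Phi^{(i)}$ is the $i$th cumulant of $\sigma^{-2}$ given $\sigma Z=v$. This conditional law has density proportional to $\lambda^{n/2-1}e^{-\lambda|v|^2/2}$ on $[1/(4\sigma_0^2),4/\sigma_T^2]$. If $|v|^2\ge8n\sigma_0^2$, its excess over the left endpoint is stochastically dominated by an exponential variable of rate $|v|^2/4$. So $\Phi^{(i)}=O(|v|^{-2i})$ for $i\ge2$ in that range. It follows that the derivatives of $\log K$ of orders two to five are bounded by $M^C$ everywhere. As $|x|\le\sigma_0$, the same holds for orders one to four of $y\mapsto\log(K(y-x)/K(y))$, and hence for $f^\star$.

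Let $S_{t,s}$ be the Ornstein--Uhlenbeck propagator obtained by deleting $f^\star$ from \eqref{eq:sde}. It gains one derivative at a cost $M^C(s-t)^{-1/2}$, and
\[
U_t=S_{t,s}U_s+\int_t^sS_{t,t'}(f^\star\cdot\nabla U_{t'})\dd t' .
\]
On intervals of length $M^{-C}$, the highest-order term in the integral can be absorbed. Starting from $|U|\le1$, induction on the order gives the claim. Near $T$ we use the derivative bounds of the smoothed $F$.
\end{proof}

Every integrand below is therefore bounded by a polynomial in $M$ and $|y|/\sigma_0$. Since $\mu_t$ is dominated by $M^C$ times the training marginal, it has Gaussian tails. Integration by parts is thus valid, and atypical points contribute negligible additive errors, which we omit. Identities involving $\dot\gamma$ hold for almost every $t$.

\subsection{Pointwise estimates}
Let $\dv_HG=H^{-1}\dv(HG)$, $\cA=\dv_H\nabla$ and $\psi=\dv_HD$. From $\nabla\log H=-\av{v/\varsigma}$ and $f^\star-y=-\av v$, we get the exact decomposition
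\begin{equation}\label{eq:split}
\cL=a\cA+(-gD+b)\cdot\nabla,\qquad g=\av{1-a/\varsigma},\qquad b=\av{(1-a/\varsigma)z}.
\end{equation}
Define
\[
\theta=\frac1{1+\gamma\sqrt\kk},\qquad\chi=\sqrt\kk\,\theta,\qquad\Lambda=\frac{\cL^*\mu_t-\partial_t\mu_t}{\mu_t}.
\]
Then $\theta+\gamma\chi=1$. Regularity of the schedule gives $|\dot\theta|\le\beta\theta$, $|\dot\chi|\le\beta\chi$ and $\chi|\dot\gamma|\le\beta$.

\begin{lemma}\label{lem:point}
At typical points:
\begin{enumerate}
\item[(i)] $\partial_t\xi=2\gamma/\kappa$, \ $D\xi=2/\kappa+\tO(\delta)$, \ and $|\nabla\xi|^2+|\cA\xi|=\tO(\delta)$.
\item[(ii)] $|\psi|+\|\nabla D\|_{\rm op}=\tO(\sqrt\kk)$, \ $|\partial_tD|=\tO(\gamma\kk)$, \ and $\nabla\log H=-(1+\tO(\kappa))D+\tO(\sqrt\kk)$, where the factor multiplying $D$ is a scalar.
\item[(iii)] $g=\gamma+\ta\kappa\xi+\tO(\kappa\delta)$, \ $Dg=2\ta+\tO(\delta)$, \ $|b|=\tO(1/\theta)$, \ and $|Db|=\tO(\sqrt\kk/\theta)$.
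\item[(iv)] $\Lambda=2\ta(1-\xi^2)+\tO(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only good pairs contribute to posterior averages. For these, $\varsigma=|v|^2/n$ and $\log\varsigma=\kappa\xi+\tO(\kk/d)$.

(i) The time derivative is immediate. Since $\nabla\ell=\frac2n\av{v/\varsigma}$, we have $|\nabla\ell|^2\lesssim1/d$ and
\[
D\ell=2+\tfrac2n\av{z\cdot v/\varsigma}=2+\tO(\kk/d).
\]
Also $\cA\ell=-\frac2n\Delta H/H=O(1/d)$ by Lemma~\ref{lem:kernel}.

(ii) We compute
\[
\psi=d-\dv m-\av{v\cdot(v+z)/\varsigma}=j-\av\zeta .
\]
Moreover $\nabla D=I-\nabla m$, and the heat equation gives $\partial_tD=\gamma\Delta m$. Finally, $\nabla\log H=-\av{1/\varsigma}D+\av{z/\varsigma}$. Apply Lemma~\ref{lem:pairs}(b).

(iii) The formula for $g$ follows from that for $\log\varsigma$. Since $|1-\ta/\varsigma|\le\gamma+\tO(\kappa)$, we have $|b|=\tO((\gamma+\kappa)\sqrt\kk)=\tO(1/\theta)$. Next, $D\log K(y-x)=-n+\dv m-\zeta$, and the first two terms do not depend on $x$. Hence
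\[
D\av G=\av{DG}-\Cov(G,\zeta),
\]
with the covariance taken under the posterior. Using $D\log\varsigma=2+\tO(\kk/d)$ and $Dz=-(\nabla m)D$, we find
\begin{align*}
Dg&=\av{(\ta/\varsigma)D\log\varsigma}+\Cov(\ta/\varsigma,\zeta)=2\ta+\tO(\kappa+\kk^{3/2}/d),\\
Db&=\av{(\ta/\varsigma)(D\log\varsigma)z}-g(\nabla m)D-\Cov((1-\ta/\varsigma)z,\zeta)=\tO\bigl(\sqrt\kk+(\gamma+\kappa)\kk\bigr).
\end{align*}

(iv) For good $x$ and $x'$, we have $z\cdot v'=z\cdot v+z\cdot(z-z')=\tO(\kk)$. Thus $b\cdot\nabla\xi=\tO(\kk/(d\kappa))=\tO(\delta)$. By \eqref{eq:split} and the definition of $h$,
\[
\Lambda=\bigl(\cL^*H/H-j\gamma\bigr)+\ta\,\cA h/h+\xi\,\bigl(\partial_t\xi-gD\xi+b\cdot\nabla\xi\bigr).
\]
The first term is $2\ta+\tO(\kappa)$ by \eqref{eq:LH}. The second is $\tO(\delta)$ by (i). The third is $-2\ta\xi^2+\tO(\delta)$ by (i) and (iii).
\end{proof}

\subsection{Sensitivity of the output to dilations}
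Let $\|\cdot\|$ be the norm of $L^2(\mu_t)$, and let $\mathcal E_t=\sigma_t^2\|\nabla U_t\|^2$. We will use the identity
\begin{equation}\label{eq:evol}
\frac{\mathrm d}{\mathrm dt}\int G\dd\mu_t=\int(\cP G-\Lambda G)\dd\mu_t .
\end{equation}

\begin{proposition}\label{prop:energy}
We have $\int_0^T\mathcal E_t\dd t\lesssim T$ and $\int_0^T\|DU\|^2\dd t=\tO(\kk T)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the gradient.} Apply \eqref{eq:evol} to $G=U^2$. We have $\cP(U^2)=2a|\nabla U|^2$, $|U|\le1$, $\ta\ge1/\beta$, and $\Lambda\le3$ at typical points. This proves the first claim.

\emph{Step 2: the derivative along the schedule.} Let $\cT=\partial_t-\gamma D$. By \eqref{eq:split} and Lemma~\ref{lem:point}(iii), the equation $\cP U=0$ gives
\begin{equation}\label{eq:AU}
\ta\,\cA U=-\cT U+\tO\bigl(\kappa|DU|+|\nabla U|/\theta\bigr).
\end{equation}
Integration by parts along $D$ yields
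\[
\frac{\mathrm d}{\mathrm dt}\|\nabla U\|^2=\int\Bigl(2\nabla U\cdot\nabla\cT U+2\gamma\,\nabla U\cdot(\nabla D)\nabla U+(\cT\log h-\gamma\psi)|\nabla U|^2\Bigr)\dd\mu_t .
\]
By Lemma~\ref{lem:point}(i), $\cT\log h$ and $\nabla\log h$ are $\tO(1)$. So the last two terms contribute $\tO(\mathcal E/\theta)$. The first term contributes
\[
-2\int\cT U\,(\cA U+\nabla\log h\cdot\nabla U)\dd\mu_t .
\]
Substituting \eqref{eq:AU} and applying Young's inequality, we get
\[
\dot{\mathcal E}\ge\|\cT U\|^2-\tO\bigl(\kappa^2\|DU\|^2+\mathcal E/\theta^2\bigr).
\]
Multiply by $\chi^2=\kk\theta^2$ and integrate in time. Using $|\dot\chi|\le\beta\chi$, $\mathcal E_T\lesssim1$ and Step~1, we obtain
\begin{equation}\label{eq:TU}
\int_0^T\chi^2\|\cT U\|^2\dd t=\tO\Bigl(\kk T+\delta^2\int_0^T\|DU\|^2\dd t\Bigr).
\end{equation}

\emph{Step 3: commutators.} For a vector field $G$, we have $D\dv_HG=\dv_H[D,G]+G\cdot\nabla\psi$, where $[D,G]=DG-(\nabla D)G$. Taking $G=\nabla U$ and using the symmetry of $\nabla D$ gives
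\[
D\cA U-\cA DU=\dv_H\bigl((\psi I-2\nabla D)\nabla U\bigr)-\psi\,\cA U .
\]
Differentiating $\cP U=0$ along $D$ and in time therefore gives the exact identities
\begin{align*}
\cP(DU)&=(Dg)\,DU-a\dv_H\bigl((\psi I-2\nabla D)\nabla U\bigr)+a\psi\,\cA U\\
&\qquad+\bigl(\partial_tD-Db+(\nabla D)b\bigr)\cdot\nabla U,\\
\cP(\partial_tU)&=-\dot a\,\Delta U=(\dot\gamma+2\gamma\ta)\,\sigma_t^2\,\bigl(\cA U-\nabla\log H\cdot\nabla U\bigr).
\end{align*}
The vector on the second line has norm $\tO(\sqrt\kk/\theta)$. To cancel the factor $1/\theta$, we combine the dilation with a time shift:
\[
w=\theta\,DU+\chi\,\partial_tU=DU+\chi\,\cT U .
\]
Since $\dot\theta=-\dot\gamma\chi-\gamma\dot\chi$,
\[
\cP w=\theta\,\cP(DU)+\chi\,\cP(\partial_tU)+\dot\chi\,\cT U-\dot\gamma\chi\,DU .
\]
By Lemma~\ref{lem:point}(ii) and (iii), the total coefficient of $DU$ on the right is
\[
2\ta\theta+\chi(\dot\gamma+2\gamma\ta)-\dot\gamma\chi+\tO(\delta)=2\ta+\tO(\delta).
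\]
The coefficient of $\cA U$ is $\tO(\chi)$. Eliminate $\cA U$ by \eqref{eq:AU}, noting that $\chi\kappa\le\delta$, and substitute $DU=w-\chi\cT U$. The result is
\begin{equation}\label{eq:Pw}
\cP w=(2\ta+\tO(\delta))\,w+\dv_H\mathcal V+\tO\bigl(\chi|\cT U|+\sqrt\kk\,|\nabla U|\bigr),
\end{equation}
where $\mathcal V=-\theta a(\psi I-2\nabla D)\nabla U$ satisfies $|\mathcal V|=\tO(\sqrt\kk\,|\nabla U|)$.

\emph{Step 4: closing the estimate.} By \eqref{eq:evol},
\[
\frac{\mathrm d}{\mathrm dt}\|w\|^2=2\ta\|\nabla w\|^2+\int\bigl(2w\,\cP w-\Lambda w^2\bigr)\dd\mu_t .
\]
The first term of \eqref{eq:Pw} contributes $(4\ta+\tO(\delta))\|w\|^2$, while $\Lambda\le2\ta+\tO(\delta)$. The divergence term contributes $-2\int\mathcal V\cdot(\nabla w+w\nabla\log h)\dd\mu_t$. Young's inequality gives
\[
\frac{\mathrm d}{\mathrm dt}\|w\|^2\ge\ta\|w\|^2-\tO\bigl(\chi^2\|\cT U\|^2+\kk\,\mathcal E\bigr).
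\]
At time $T$ and at typical points, $|DF|+|\cL F|\lesssim\sigma_T\sqrt d\le1$ in the original units. Hence $\|w_T\|^2\lesssim\kk$. Integrate in time, and use $DU=w-\chi\cT U$, Step~1 and \eqref{eq:TU}:
\[
\int_0^T\|DU\|^2\dd t=\tO\Bigl(\kk T+\delta^2\int_0^T\|DU\|^2\dd t\Bigr).
\]
The integral is finite by Lemma~\ref{lem:poly}, so the last term can be absorbed into the left side.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By Proposition~\ref{prop:energy}, there is a time $t_0\in[0,1]$ at which $\|DU\|^2+\kk\,\mathcal E=\tO(\kk T)$. We pass from $\E F(Y_T)=\E U_{t_0}(Y_{t_0})$ to $\E F(X)$ in four steps.

\emph{Step 1: from $Y_{t_0}$ to $p_{\sigma_{t_0}}$.} On $[0,1]$ we have $|f^\star|\le R$ and $a_t\gtrsim\sigma_0^2$. By Girsanov's theorem, the law of $Y_{t_0}$ is within $O(R/\sigma_0)$ of $\cN(0,\sigma_{t_0}^2I)$ in total variation. The same is true of $p_{\sigma_{t_0}}$. Thus
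\[
\E F(Y_T)=\int U_{t_0}\dd p_{\sigma_{t_0}}+O(R/\sigma_0).
\]

\emph{Step 2: from $p_{\sigma_{t_0}}$ to $\mu_{t_0}$.} Let $\bar U(\xi')$ be the conditional mean of $U_{t_0}(y)$ given $\xi'$ under \eqref{eq:spheres}. Its derivative is $\frac\kappa2\E[v\cdot\nabla U\mid\xi']$, and $v\cdot\nabla U=DU-z\cdot\nabla U$. By \eqref{eq:ratio}, Lemma~\ref{lem:pairs}(b) and the choice of $t_0$,
\[
\int|\bar U'|\,\varphi=\tO\bigl(\kappa\sqrt{\kk T}\bigr)=\tO(\delta\sqrt T).
\]
Since $\int_s^\infty\varphi\lesssim\varphi(s)$ for $s\ge-1$, we have $|\bar U(s)-\int\bar U\varphi|\lesssim\int|\bar U'|\varphi$ whenever $|s|\le1$. The law $p_{\sigma_{t_0}}$ arises from \eqref{eq:spheres} by taking $\xi'=\kappa^{-1}\log(\chi_d^2/d)$. This variable lies in $[-1,1]$ except with probability $O(1/(\kappa^2d))=O(\delta)$. Using \eqref{eq:ratio} again,
\[
\int U_{t_0}\dd p_{\sigma_{t_0}}=\int U_{t_0}\dd\mu_{t_0}+\tO(\delta\sqrt T).
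\]

\emph{Step 3: from $\mu_{t_0}$ to $\mu_T$.} By Lemma~\ref{lem:point},
\[
\ta\kappa\,\frac{\dv(\mu_t\,\xi D)}{\mu_t}=\ta\kappa\bigl((1-\xi^2)D\xi+\xi\psi\bigr)=\Lambda+\tO(\delta).
\]
Apply \eqref{eq:evol} to $G=U$ and integrate by parts:
\[
\frac{\mathrm d}{\mathrm dt}\int U\dd\mu_t=\ta\kappa\int\xi\,DU\dd\mu_t+\tO(\delta).
\]
By Cauchy--Schwarz and Proposition~\ref{prop:energy}, the integral of the right side over $[t_0,T]$ is $\tO(\delta T)$.

\emph{Step 4: from $\mu_T$ to $p_X$.} By \eqref{eq:ratio} and the Lipschitz bound on $F$,
\[
\int F\dd\mu_T=\E F(X)+O(\sigma_T\sqrt d)+\tO(\delta).
\]
Add the four errors and take the supremum over $F$. Since $\delta=\sqrt{\kk/d^{2/3}}$, the theorem follows.\qed

\end{document}
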